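\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}
\usepackage{hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbb{E}}

\title{The Limits of Inverse-Proportional Strategies in the Search Game with Booby Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A {\em Hider} booby traps $k$ of $n$ boxes, and a {\em Searcher} picks a hyperedge of a hypergraph on the boxes, keeping its rewards only if it holds no trap.
Lidbetter and Lin conjectured that the Searcher can always play optimally by fixing a family of hyperedges and choosing among them with probabilities inversely proportional to their rewards.
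We disprove the conjecture and determine how much such strategies can lose.
If hyperedges have at most $s \ge 2$ boxes and $n \ge 3k$, the worst-case ratio of the value to the best inverse-proportional guarantee is $\Theta(k \ln x)$, where $x = \min\{s, n/k\}$.
It is $(1+o(1))\,k \ln x$ as $x \to \infty$, uniformly in $k$.
Thus the ratio, which is $1$ for $s=1$, grows linearly in $k$ already on graphs.
On the complete hypergraph, we show that the conjecture holds for all positive rewards if and only if $k \in \{1, n-2, n-1\}$, and we give the value and an optimal Searcher strategy in closed form for $k=n-2$.
\end{abstract}

\newpage

\section{Introduction}
\label{sec:introduction}

\citet{LL20} introduced the following zero-sum game.
The vertices $[n] \equiv \{1,\ldots,n\}$ of a hypergraph are boxes, and box $i$ holds a reward $r_i \ge 0$.
The Hider picks a set $H$ of $k$ boxes to booby trap, where $1 \le k \le n-1$, and the Searcher simultaneously picks a hyperedge $S$.
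She receives $r(S) \equiv \sum_{i \in S} r_i$ if $S \cap H = \emptyset$, in which case we say that $H$ {\em misses} $S$.
Otherwise she receives nothing.
We write $V$ for the value of the game.
Throughout, we discard hyperedges of reward zero and consider only games with $V>0$.

Call a Searcher strategy {\em inverse-proportional} if, for some nonempty family $\mathcal S$ of hyperedges, it picks each $S \in \mathcal S$ with probability proportional to $1/r(S)$ and never picks any other hyperedge.
Let $m(\mathcal S)$ be the least number of members of $\mathcal S$ missed by a set of $k$ boxes.
The best expected payoff that an inverse-proportional strategy can guarantee is
\[
W \equiv \max_{\mathcal S} \frac{m(\mathcal S)}{\sum_{S \in \mathcal S} 1/r(S)} \le V.
\]
Lidbetter and Lin solved the game on $1$-uniform hypergraphs.
On the complete hypergraph, where every set of boxes is a hyperedge, they solved it for equal rewards, for $k=1$, for $k=n-1$, and for $(n,k)=(4,2)$.
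They found that $W=V$ in each case, and conjectured that $W=V$ on every hypergraph \citep[Section 3.4]{LL20}.
We are not aware of a published proof or counterexample.

A small example shows that some restriction is needed.
Take a triangle and a disjoint edge, with unit rewards and $k=1$.
If the Searcher picks each edge of the triangle with probability $1/5$ and the fourth edge with probability $2/5$, she avoids the trap with probability $3/5$.
A uniform choice from any subset of the edges can be held to probability $1/2$.
Hence $V/W \ge 6/5$.
This leaves two questions: how large can $V/W$ be, and for which $n$ and $k$ does the conjecture hold on the complete hypergraph?

For background on search games, see \citet{AG}.
The solution for $1$-uniform hypergraphs also appears in \citet{CW}, whose Searcher loses only the rewards in the trapped boxes.
\citet{LL24} study a continuous version of the booby trap game.
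The closest work to ours is that of \citet{Rostami}.
For one trap and connected subsets of a network, that paper shows that inverse-proportional play on the parts of a single partition secures a fraction $8/(10-\sqrt2)$ of the value, and that this constant is sharp.
It also shows that partitions can be suboptimal on a tree with two traps.
The families $\mathcal S$ allowed here may overlap in any way.

Our problem is also related to the integrality gap of set cover, which is at most logarithmic in the number of elements \citep{Lovasz,Chvatal} and can be that large \citep[Chapter 13]{Vazirani}.
The classical upper bound gives $V/W \le 1+\ln\binom nk$.
The classical examples do not give a matching lower bound, for two reasons.
First, the elements to be covered here are all the $k$-subsets of one ground set, as in a Tur\'an system \citep[see][]{Pikhurko}, so they cannot be designed separately.
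Second, the Searcher may use a family with large $m(\mathcal S)$, and multiple covers are nearly as efficient as fractional ones when repetition is allowed \citep{NP}.

In Section~\ref{sec:rank}, we find the worst-case ratio $V/W$ for hyperedges of at most $s \ge 2$ boxes and $n \ge 3k$.
We determine it up to a constant factor throughout this range, and asymptotically as $\min\{s,n/k\} \to \infty$.
In Section~\ref{sec:complete}, we show that on the complete hypergraph the conjecture holds for all positive rewards exactly when $k \in \{1,n-2,n-1\}$.
Section~\ref{sec:conclusion} lists some remaining questions.

\section{The game on a hypergraph of rank $s$}
\label{sec:rank}

We first restate the game as a covering problem.
A {\em cover} assigns a weight $w(S) \ge 0$ to each hyperedge so that
\begin{equation}
\sum_{S :\, S \cap H = \emptyset} w(S) \ge 1 \qquad \text{for every set $H$ of $k$ boxes.}
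\label{eq:cover}
\end{equation}
The inequality then holds for smaller sets $H$ as well.
Define $\cost(w) \equiv \sum_S w(S)/r(S)$, and call $w$ {\em flat} if all its positive weights are equal.
The following change of variables is standard; \citet{Rostami} uses a similar one for $k=1$.

\begin{lemma}
\label{le:cover}
The least cost of a cover is $1/V$, and the least cost of a flat cover is $1/W$.
The relation $w(S)=p(S)r(S)/V$ is a bijection between optimal Searcher strategies $p$ and covers $w$ of least cost.
\end{lemma}
\textit{Proof.}
If $p$ guarantees $v>0$, then $w(S)=p(S)r(S)/v$ is a cover of cost $1/v$.
Conversely, if $w$ is a cover, then $p(S)=w(S)/(r(S)\cost(w))$ is a strategy that guarantees $1/\cost(w)$.
In both directions, $p$ is inverse-proportional if and only if $w$ is flat.
\hfill $\Box$

\bigskip

The {\em rank} of a hypergraph is the largest size of a hyperedge.
Let $\Gamma(n,k,s)$ be the supremum of $V/W$ over games with at most $n$ boxes, exactly $k$ traps, and rank at most $s$.
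Lidbetter and Lin's solution for $1$-uniform hypergraphs shows that $\Gamma(n,k,1)=1$.
For larger ranks we prove the following.

\begin{theorem}
\label{th:main}
Let $k \ge 1$, $s \ge 2$ and $n \ge 3k$, and put $x=\min\{s,n/k\}$. Then
\begin{equation}
\frac{k+2}{4} \le \Gamma(n,k,s) \le k \ln x + (k+1)\bigl(2+\ln(2+\ln x)\bigr).
\label{eq:main1}
\end{equation}
If $x \ge 3$, then also
\begin{equation}
\Gamma(n,k,s) \ge k\,(\ln x - 8 \ln\ln x - 11).
\label{eq:main2}
\end{equation}
Consequently, $\Gamma(n,k,s)=\Theta(k\ln x)$ with absolute constants, and $\Gamma(n,k,s)/(k \ln x) \to 1$ as $x \to \infty$, uniformly in $k$.
\end{theorem}

Taking $k=\lfloor n/3 \rfloor$ shows that the ratio can be of order $n$ on a graph.
It is never of larger order on any hypergraph, because $V/W \le 1+\ln\binom nk$.

We prove the three inequalities in turn.
The lower bound for graphs comes first, since it shows the mechanism of the general construction in a simple setting.

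\subsection{The case with $s=2$}

The idea is to arrange that one Hider strategy misses just one hyperedge.
That hyperedge needs weight at least $1$, so a flat cover must give weight at least $1$ to everything it uses.
A few very valuable boxes then ensure that an unrestricted cover can deal cheaply with this Hider strategy and those close to it.

\begin{proposition}
\label{prop:graph}
For every $k \ge 1$, we have $\Gamma(3k,k,2) \ge (k+2)/4$.
\end{proposition}
\textit{Proof.}
Since $V/W \ge 1$, we may assume $k \ge 2$.
Let $z=\lceil k/2 \rceil$ and $q=k-z$.
Take boxes $g_0,g_1,\ldots,g_k$ and a set $Y$ of $k$ further boxes, all with reward $1$, and a set $Z$ of $z$ boxes with reward $\rho$.
There are $2k+1+z \le 3k$ boxes.
Join each box of $H_0 \equiv \{g_1,\ldots,g_k\}$ to each box of $Y \cup Z$, and join $g_0$ to one box of $Z$.

The set $H_0$ misses only the edge at $g_0$, so the positive weights of a flat cover are at least $1$.
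If at most $q$ of the edges it uses meet $Y$, then $Z$ together with at most $q$ boxes of $Y$ meets every edge it uses, contrary to \eqref{eq:cover}.
Hence $1/W \ge (q+1)/2$.

Now give weight $1$ to each edge meeting $Z$, and weight $1/(kz)$ to each of the $k^2$ edges meeting $Y$.
The set $H_0$ misses an edge of weight $1$.
So does every other $k$-set that does not contain $Z$, because it omits a box of $H_0$ and a box of $Z$.
If $H \supseteq Z$ and $|H \cap H_0|=j$, then $j \le q$, and $H$ misses at least
\[
(k-j)(k-q+j)=kz+j(q-j) \ge kz
\]
of the edges meeting $Y$.
The weights therefore form a cover, and
\[
\frac1V \le \frac{k}{2z}+\frac{kz+1}{1+\rho}.
\]
Letting $\rho \to \infty$ gives $\Gamma(3k,k,2) \ge z(q+1)/k \ge (k+2)/4$.
\hfill $\Box$

\subsection{The case with large $s$}

To gain a factor of $\ln x$, we replace the single boxes of $Y$ by sets.
Any $q$ traps should miss a fixed fraction of these sets, yet any fairly large subfamily should be met by some $q$ traps.
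The first step of the next proof is the usual random construction of covering designs \citep{ES}.
The second step slides these designs along a line, which makes the bounds uniform in $q$.

\begin{lemma}
\label{le:core}
Let $c \ge b \ge 5$ and $q \ge 1$ be integers, and put
\[
h=bc, \qquad a=bc^2, \qquad M=q(a+h), \qquad D=b^3c^5e^{b+4}.
\]
There is a set $Y$ with $|Y| \le 3.6\,qD$, and there are nonempty sets $F_1,\ldots,F_M \subseteq Y$, not necessarily distinct and each of size at most $3D$, such that:
\begin{enumerate}
\item[(i)] each element of $Y$ lies in $F_j$ for at most $a$ indices $j$;
\item[(ii)] for each $X \subseteq [M]$ with $|X| \le qh$, some set of at most $q$ elements of $Y$ meets $F_j$ for every $j \in X$.
\end{enumerate}
\end{lemma}
\textit{Proof.}
Fix $\ell \in [2h]$, and call a subset of $[a+\ell]$ {\em sparse} if its size $y$ satisfies $\ell+y \le 2h+1$.
In that case $\ell y \le h(h+1)$.
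A uniformly random $a$-subset of $[a+\ell]$ contains a given sparse set with probability
\[
\prod_{i=0}^{y-1}\left(1+\frac{\ell}{a-i}\right)^{-1}
\ge \exp\left(-\frac{h(h+1)}{a-2h}\right)
= \exp\left(-b-\frac{2b+1}{c-2}\right) \ge e^{-b-4}.
\]
Draw $\lceil ae^{b+4} \rceil$ such subsets independently.
The probability that some sparse set lies in none of them is at most $2^{a+2h}e^{-a} \le (2^{1.4}/e)^a<1$.
Hence there is a family $\mathcal P_\ell$ of at most $\lceil ae^{b+4} \rceil$ subsets of $[a+\ell]$, each of size $a$, such that every sparse set lies in one of them.
Put
\[
\mathcal P=\{[a]\} \cup \mathcal P_1 \cup \cdots \cup \mathcal P_{2h},
\qquad \text{so that} \qquad |\mathcal P| \le 3hae^{b+4}=3D/a.
\]

Define $Y=\{0,\ldots,M-1\} \times \mathcal P$ and
\[
F_j=\{(i,P) \in Y : j-i \in P\}, \qquad j \in [M].
\]
Since $M \le 1.2\,qa$, we have $|Y| \le 3.6\,qD$.
Also $(j-1,[a]) \in F_j$ and $|F_j| \le a|\mathcal P| \le 3D$.
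Property (i) holds because each $P$ has size $a$.

To prove (ii), we sweep through $[M]$, starting at position $i=0$.
At a position $i<M$, let $L$ be the least integer with $L \ge a$ and
\begin{equation}
L+|X \cap (i,i+L]| \ge a+2h.
\label{eq:sweep}
\end{equation}
Then $L \le a+2h$.
Let $X'=\{j-i : j \in X \cap (i,i+L]\}$.
If $L=a$, then $X' \subseteq [a]$.
If $L=a+\ell$ with $\ell \ge 1$, the minimality of $L$ gives $(L-1)+(|X'|-1) \le a+2h-1$, so $X'$ is a sparse subset of $[a+\ell]$.
In both cases $X' \subseteq P$ for some $P \in \mathcal P$.
Select the element $(i,P)$, which lies in $F_j$ for all $j \in X \cap (i,i+L]$, and move to position $i+L$.
Stop when the position is at least $M$.

If the position $i$ after $q$ steps were still less than $M$, then summing \eqref{eq:sweep} over those steps would give
\[
q(a+2h) \le i+|X| < M+qh=q(a+2h).
\]
So the sweep ends within $q$ steps, and the selected elements prove (ii).
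\hfill $\Box$

\begin{proposition}
\label{prop:lower}
Let $c \ge b \ge 5$ and $k \ge 1$ be integers, and let $D=b^3c^5e^{b+4}$.
There is a game with $k$ traps, at most $4kD$ boxes and rank at most $4D$ in which $V/W \ge k(b-4)$.
\end{proposition}
\textit{Proof.}
Put $\delta=1/(c+1)$, $z=\lfloor 2\delta k \rfloor$ and $q=k-z$, so that $q \ge (1-2\delta)k>0$.
Apply Lemma~\ref{le:core}, and note that $1-qa/M=\delta$.

The boxes are the elements of $Y$, with reward $0$; boxes $g_0,\ldots,g_k$, with reward $1$; and a possibly empty set $Z$ of $z$ boxes, with reward $\rho$.
The {\em ordinary} hyperedges, each of reward $1$, are
\[
S_0=\{g_0\} \cup F_1 \qquad \text{and} \qquad S_{ij}=\{g_i\} \cup F_j, \quad i \in [k],\ j \in [M].
\]
The {\em rich} hyperedges are the pairs $\{g_i,v\}$ with $i \in [k]$ and $v \in Z$.
The rank is at most $3D+1 \le 4D$, and there are at most $3.6\,kD+2k+1 \le 4kD$ boxes.

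The set $H_0=\{g_1,\ldots,g_k\}$ misses only $S_0$, so the positive weights of a flat cover are at least $1$.
If it used at most $qh$ ordinary hyperedges, then by property (ii), $Z$ together with at most $q$ boxes of $Y$ would meet every hyperedge it uses.
Therefore
\begin{equation}
1/W \ge qh+1.
\label{eq:W}
\end{equation}

Now give weight $1$ to $S_0$ and to each rich hyperedge.
For each pair $(i,j)$, give weight $1/(\delta kM)$ to $S_{ij}$, adding the weights when hyperedges coincide.
We claim that this is a cover.
As in Proposition~\ref{prop:graph}, a $k$-set $H$ misses a hyperedge of weight $1$ if $H=H_0$ or $H \not\supseteq Z$.
Otherwise, let $\ell=|H \cap H_0|$.
Then $0 \le \ell \le \min\{q,k-1\}$ and $|H \cap Y| \le q-\ell$.
By property (i), the hyperedges missed by $H$ have total weight at least $f(\ell)/\delta$, where
\[
f(\ell)=\left(1-\frac{\ell}{k}\right)\left(1-\frac{(q-\ell)a}{M}\right).
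\]
The function $f$ is concave and $f(0)=\delta$, so it suffices to check that $f \ge \delta$ at the right endpoint.
There are three cases.
\begin{enumerate}
\item If $z \ge 1$, then $z \ge \delta k$, the endpoint is $q$, and $f(q)=z/k \ge \delta$.
\item If $z=0$ and $k \ge 2$, then $2\delta k<1$ and $a/M \le 1/2$. The endpoint is $k-1$, and $f(k-1) \ge 1/(2k)>\delta$.
\item If $k=1$, the endpoint is $0$.
\end{enumerate}
This proves the claim, and so
\begin{equation}
\frac1V \le 1+\frac1\delta+\frac{kz}{1+\rho}=c+2+\frac{kz}{1+\rho}.
\label{eq:V}
\end{equation}
For large enough $\rho$, inequalities \eqref{eq:W} and \eqref{eq:V} give
\[
\frac VW \ge \frac{qh}{c+2} \ge kb\cdot\frac{c-1}{c+1}\cdot\frac{c}{c+2} \ge kb\left(1-\frac4c\right) \ge k(b-4),
\]
as required.
\hfill $\Box$

\bigskip

To deduce \eqref{eq:main2}, let
\begin{equation}
b=\lfloor \ln x-8\ln\ln x-6 \rfloor.
\label{eq:b}
\end{equation}
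If $b<5$, the right-hand side of \eqref{eq:main2} is negative and there is nothing to prove.
Otherwise take $c=b$.
Since $b \le \ln x$, we have $4D=4b^8e^{b+4} \le 4e^{-2}x<x$.
The game of Proposition~\ref{prop:lower} then has at most $n$ boxes and rank at most $s$, and $b-4 \ge \ln x-8\ln\ln x-11$.

The zero rewards are only a convenience, since $V$ and $W$ change continuously when they are made slightly positive.
If $s$ is large compared with $k$, we can do without unequal rewards altogether.

\begin{corollary}
\label{cor:equal}
Suppose $x \equiv s/(2k)^5 \ge 3$.
There is a game with $k$ traps and unit rewards, on a hypergraph whose hyperedges all have exactly $s$ boxes, in which $V/W \ge k(\ln x-8\ln\ln x-11)$.
\end{corollary}
\textit{Proof.}
Define $b$ by \eqref{eq:b}.
If $b<5$, take $k+1$ disjoint hyperedges.
Otherwise use the construction of Proposition~\ref{prop:lower} with $c=2kb$, so that $z=0$ and $4D \le (2k)^5x=s$.
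Enlarge each hyperedge to size $s$ with new boxes that belong to no other hyperedge, and give every box reward $1$.

Moving a trap from a new box to the box $g_i$ of the same hyperedge can only shrink the family of missed hyperedges.
The covers are therefore the same as before.
All costs are divided by $s$, so $V/W$ is unchanged.
\hfill $\Box$

\bigskip

These examples also rule out two natural repairs of the conjecture.
In Corollary~\ref{cor:equal}, replacing $1/r(S)$ by any other positive function of $r(S)$ and $|S|$ gives the same strategies, and hence the same loss.
Alternatively, one might allow the positive values of $p(S)r(S)$ to differ by a factor of up to $\mu$.
In Propositions~\ref{prop:graph} and~\ref{prop:lower}, every positive weight of the corresponding cover is then at least $1/\mu$, so the lower bounds fall by a factor of at most $\mu$.

\subsection{A matching upper bound}

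The bound in terms of $n$ below is the classical one of \citet{Chvatal}.
The bound in terms of $s$ does not depend on the number of boxes.
It comes from randomizing the familiar branching argument for transversals of a hypergraph \citep[see][]{EL}.

\begin{proposition}
\label{prop:upper}
In every game with $n$ boxes, $k$ traps and rank at most $s$, we have $V/W \le 1+\ln\binom nk$, and
\begin{equation}
\frac VW \le \frac{k\ln s-(k+1)\ln(1-\theta)}{\theta} \qquad \text{for all } 0<\theta<1.
\label{eq:theta}
\end{equation}
\end{proposition}
\textit{Proof.}
Let $w$ be a cover of least cost.
Let copies of the hyperedges arrive according to independent Poisson processes, with rate $w(S)$ for hyperedge $S$.
Let $T$ be the first time by which every $k$-set misses some hyperedge that has arrived.
Giving weight $1$ to each hyperedge that has arrived by time $T$ produces a flat cover.
Since $T$ is a stopping time, the expected number of arrivals of $S$ by time $T$ is $w(S)\,\E T$.
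The flat cover thus has expected cost at most $\cost(w)\,\E T$, and so $V/W \le \E T$.

By \eqref{eq:cover}, $\Pr(T>t) \le \min\{1,\binom nk e^{-t}\}$.
Integrating over $t$ gives the first bound.

For the second, list the boxes of each hyperedge in a sequence of length $s$, with repetitions if necessary.
For each $\sigma \in [s]^k$, run the following procedure from $H_0=\emptyset$ and $t_0=0$.
For $j=1,\ldots,k+1$, let $t_j$ be the first time after $t_{j-1}$ at which a hyperedge missed by $H_{j-1}$ arrives.
If $j \le k$, form $H_j$ by adding to $H_{j-1}$ the box in position $\sigma_j$ of that hyperedge.
Write $T_\sigma=t_{k+1}$.
Given the history up to $t_{j-1}$, the increment $t_j-t_{j-1}$ is exponential with rate at least $1$, by \eqref{eq:cover}.
Hence $\E e^{\theta T_\sigma} \le (1-\theta)^{-(k+1)}$.

We claim that $T \le \max_\sigma T_\sigma$.
If not, some $k$-set $H$ meets every hyperedge that arrives by time $\max_\sigma T_\sigma$.
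The hyperedge arriving at $t_j$ depends on $\sigma$ only through $\sigma_1,\ldots,\sigma_{j-1}$, and it contains a box of $H \setminus H_{j-1}$.
We can therefore choose $\sigma_1,\ldots,\sigma_k$ in turn so that $H_k=H$.
But then $H$ misses the hyperedge arriving at $t_{k+1}$, a contradiction.

By Jensen's inequality,
\[
e^{\theta \E T} \le \sum_\sigma \E e^{\theta T_\sigma} \le s^k(1-\theta)^{-(k+1)},
\]
which gives \eqref{eq:theta}.
\hfill $\Box$

\bigskip

The first bound is at most $k\ln(n/k)+k+1$.
In the second, take $\theta=1-1/u$ with $u=2+\ln s$.
Since $\ln s$ and $\ln u$ are both at most $u-1$,
\[
\frac VW \le \left(1+\frac1{u-1}\right)\bigl(k\ln s+(k+1)\ln u\bigr) \le k\ln s+(k+1)(2+\ln u).
\]
These two estimates give the upper bound in \eqref{eq:main1}, and Theorem~\ref{th:main} is proved.
For graphs, the choice $\theta=2/3$ gives the better bound $V/W \le 2.7k+1.7$.

\section{The game on the complete hypergraph}
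\label{sec:complete}

The examples above depend on denying the Searcher most sets of boxes.
We now let her open any set, and we assume that all rewards are positive.

\begin{theorem}
\label{th:complete}
Let $1 \le k \le n-1$.
On the complete hypergraph with $n$ boxes and $k$ traps, $W=V$ for every choice of positive rewards if and only if $k \in \{1,n-2,n-1\}$.
\end{theorem}

The cases $k=1$ and $k=n-1$ are due to \citet{LL20}.
We first settle $k=n-2$.
We then give counterexamples with $k=2$ for every $n \ge 5$, and extend them to the remaining values of $k$.

\subsection{The case with $k=n-2$ booby traps}

For $n=4$ and $k=2$, Lidbetter and Lin showed that one of three strategies, which they called A, B and C, is always optimal.
The same three types suffice for every $n$.
Order the boxes so that $r_1 \ge \cdots \ge r_n$, and consider the following flat covers.
\begin{enumerate}
\item Cover A gives weight $1/2$ to every singleton. Its cost is
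\[
C_A \equiv \frac12\sum_{i=1}^n\frac1{r_i}.
\]
\item Cover B gives weight $1$ to $\{1\},\ldots,\{n-2\}$ and $\{n-1,n\}$. Its cost is
\[
C_B \equiv \sum_{i=1}^{n-2}\frac1{r_i}+\frac1{r_{n-1}+r_n}.
\]
\item Cover C gives weight $1/2$ to $\{i\}$ and $\{i,n\}$ for each $i<n$. Its cost is
\[
C_C \equiv \frac12\sum_{i=1}^{n-1}\left(\frac1{r_i}+\frac1{r_i+r_n}\right).
\]
\end{enumerate}
Each is a cover, because the subsets of any pair of boxes have total weight at least $1$.

\begin{theorem}
\label{th:n-2}
On the complete hypergraph with positive rewards, $n \ge 3$ and $k=n-2$, the value is $V=1/\min\{C_A,C_B,C_C\}$.
The inverse-proportional strategy given by the cheapest of the three covers is optimal.
\end{theorem}
\textit{Proof.}
No set of three or more boxes is ever missed.
If the singletons have weights $w_1,\ldots,w_n$, the cheapest feasible weight for $\{i,j\}$ is $(1-w_i-w_j)^+$.
So $1/V$ is the minimum over $[0,1]^n$ of
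\[
\Phi(w)=\sum_i\frac{w_i}{r_i}+\sum_{i<j}\frac{(1-w_i-w_j)^+}{r_i+r_j}.
\]

As for fractional vertex covers \citep{NT}, there is a minimizer in $\{0,\frac12,1\}^n$.
To see this, take any minimizer $w$, draw $\theta$ uniformly from $(0,1)$, and put $w_i'=\frac12(\mathbf 1[w_i>\theta]+\mathbf 1[w_i>1-\theta])$.
Then $\E w_i'=w_i$ and
\[
(1-w_i'-w_j')^+ \le \tfrac12\mathbf 1[w_i \le \theta \le 1-w_j]+\tfrac12\mathbf 1[w_j \le \theta \le 1-w_i].
\]
The right-hand side has mean $(1-w_i-w_j)^+$, so $\E\Phi(w') \le \Phi(w)$.

Fix a minimizer $w \in \{0,\frac12,1\}^n$ and let $I=\{i : w_i=0\}$.
It remains to show that $\Phi(w) \ge \min\{C_A,C_B,C_C\}$.
There are three cases.
\begin{enumerate}
\item
If $I=\emptyset$, then $\Phi(w) \ge C_A$.

\item
If $I=\{j\}$, then each $i \ne j$ contributes either $1/r_i$ or the smaller amount $\frac12(1/r_i+1/(r_i+r_j))$.
Hence
\[
\Phi(w) \ge \frac12\sum_{i \ne j}\left(\frac1{r_i}+\frac1{r_i+r_j}\right)
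=C_A+\frac1{2r_j}\left(\sum_{i=1}^n\frac{r_j}{r_i+r_j}-\frac32\right).
\]
If the last bracket is nonnegative, then $\Phi(w) \ge C_A$.
If it is negative, replacing $j$ by $n$ does not increase the bracket and does not decrease the factor $1/(2r_j)$, so $\Phi(w) \ge C_C$.

\item
If $|I| \ge 2$, let $j$ have the largest reward in $I$, and let $j'$ be another member of $I$.
Suppose $w_i=1/2$.
Then $r_i \ge r_j$, since otherwise raising $w_j$ to $1/2$ would change $\Phi$ by at most
\[
\frac12\left(\frac1{r_j}-\frac1{r_j+r_{j'}}-\frac1{r_j+r_i}\right)<0.
\]
It follows that raising $w_i$ to $1$ changes $\Phi$ by at most
\[
\frac12\left(\frac1{r_i}-\frac1{r_i+r_j}-\frac1{r_i+r_{j'}}\right) \le 0.
\]
We may thus assume that $w_i=1$ for all $i \notin I$.
If $|I| \ge 3$, raising $w_j$ to $1$ changes $\Phi$ by $1/r_j-\sum_{i \in I \setminus\{j\}}1/(r_i+r_j) \le 0$.
Repeating this step, we may assume that $I=\{j,j'\}$, and then
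\[
\Phi(w)=\sum_{i=1}^n\frac1{r_i}-\left(\frac1{r_j}+\frac1{r_{j'}}-\frac1{r_j+r_{j'}}\right).
\]
The bracket is decreasing in both $r_j$ and $r_{j'}$, so $\Phi(w) \ge C_B$.
\end{enumerate}
The theorem now follows from Lemma~\ref{le:cover}.
\hfill $\Box$

\subsection{The case with a few small rewards}

We next give a family of games in which the optimal cover is unique.
Its weights are the coefficients in the formula for the value of \citet{Shapley}.

\begin{theorem}
\label{th:shapley}
Let $k+1 \le N \le 2k$ and $1 \le t \le k-1$.
Consider the complete hypergraph on $N$ large boxes of reward $1$ and a set $Q$ of $t$ small boxes, and put $d=N+t-k$.
If the rewards in $Q$ are positive and sufficiently small, then the unique cover of least cost is
\[
w(S)=
\begin{cases}
\dfrac{(|S|-1)!\,(d-|S|)!}{d!}, & \text{if $S$ contains exactly one large box,}\\[2mm]
0, & \text{otherwise.}
\end{cases}
\]
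\end{theorem}
\textit{Proof.}
Given a $k$-set $H$, arrange the other $d$ boxes in a uniformly random order.
At least one of them is large.
For each $S$ missed by $H$, the probability that $S$ is the initial segment ending at the first large box is $w(S)$.
Thus $w$ satisfies every constraint \eqref{eq:cover} with equality.

Next we construct a dual solution.
Let $\xi_0$ and $\xi_v$, for $v \in Q$, be independent exponential variables with rates $1$ and $r_v$.
For $U \subseteq Q$, let $\pi(U)>0$ be the probability that $\{v : \xi_v<\xi_0\}=U$.
For a $k$-set $H$ with $H \cap Q=U$, put
\[
y(H)=\pi(U)\Big/\binom{N-1}{k-|U|}>0.
\]
If $S$ contains exactly $j$ large boxes, then
\[
\Lambda(S) \equiv \sum_{H :\, H \cap S=\emptyset}y(H)
=\sum_{U \subseteq Q \setminus S}\pi(U)\binom{N-j}{k-|U|}\Big/\binom{N-1}{k-|U|}.
\]
For $j=1$, this is the probability that $\xi_0<\xi_v$ for all $v \in S \cap Q$, which equals $1/r(S)$.
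For any $j$, as the small rewards tend to $0$, we have $\pi(\emptyset) \to 1$ and
\[
r(S)\Lambda(S) \to \varphi(j) \equiv j\binom{N-j}{k}\Big/\binom{N-1}{k}.
\]
Here $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi(j)=0$ for $j>N-k$.
For $1 \le j \le N-k$,
\[
\frac{\varphi(j+1)}{\varphi(j)}=\frac{j+1}{j}\left(1-\frac{k}{N-j}\right) \le 2\left(1-\frac{k}{2k-1}\right)<1.
\]
So, for sufficiently small rewards in $Q$, we have $\Lambda(S)<1/r(S)$ whenever $j \ne 1$.

Every cover $w'$ now satisfies
\[
\cost(w') \ge \sum_S w'(S)\Lambda(S)=\sum_H y(H)\sum_{S :\, S \cap H=\emptyset}w'(S) \ge \sum_H y(H),
\]
and equality holds throughout for $w$.
Hence $w$ has least cost.
Moreover, any cover $w'$ of least cost uses only sets with exactly one large box, and satisfies every constraint \eqref{eq:cover} with equality.

For such a cover, a large box $i$ and a set $U \subseteq Q$, put
\[
f_i(U)=\sum_{X \subseteq Q \setminus U}w'(\{i\} \cup X).
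\]
The constraints with $H \cap Q=U$ say that any $N-k+|U|$ of the $N$ numbers $f_i(U)$ sum to $1$.
Since $1 \le N-k+|U| \le N-1$, each of them equals $1/(N-k+|U|)$.
These values determine $w'$ by inclusion and exclusion, so $w'=w$.
\hfill $\Box$

\bigskip

With $N=k+1$ and $t=k-1$, so that $n=2k$, the positive weights are the numbers $1/\bigl(k\binom{k-1}{j}\bigr)$ for $0 \le j \le k-1$.
The conjecture asks for $p(S)r(S)$ to be constant on the support of an optimal strategy $p$.
Here it takes $\lceil k/2 \rceil$ different values, and the ratio of the largest to the smallest is exponential in $n$.

With $k=2$, $N=4$ and $t=1$, the positive weights are $1/3$ and $1/6$.
Hence the conjecture fails for $(n,k)=(5,2)$.

\subsection{The case with $k=2$ booby traps}

For two traps and more than five boxes, we use a parity argument.

\begin{proposition}
\label{prop:k=2}
Let $n \ge 6$ and $k=2$.
On the complete hypergraph with rewards $(2,1,1,\varepsilon,\ldots,\varepsilon)$, we have $W<V$ for all sufficiently small $\varepsilon>0$.
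\end{proposition}
\textit{Proof.}
Let $Q=\{4,\ldots,n\}$.
Let $w^*$ give weight $1/2$ to each of $\{1\}$ and $\{1\} \cup Q$, and weight $2^{-|Q|}$ to each of $\{2\} \cup X$ and $\{3\} \cup X$ for every $X \subseteq Q$.
A pair $H$ with zero, one or two boxes in $Q$ misses total weight $1$, $\frac12+\frac12$ or $\frac12+\frac14+\frac14$, respectively.
So $w^*$ is a cover.

Suppose that $W=V$ along a sequence $\varepsilon \to 0$.
A cheapest flat cover gives weight $1/m(\mathcal S)$ to each member of some family $\mathcal S$, and there are finitely many families.
Hence one fixed flat cover $w$ satisfies $\cost(w) \le \cost(w^*)$ along a subsequence.
We compare the two costs in successive powers of $\varepsilon$.

The cost of $w^*$ tends to $1/r_1+1/r_2+1/r_3$, so $w$ gives no weight to subsets of $Q$.
For $i \in [3]$, the constraint for $H=[3] \setminus\{i\}$ then shows that the sets $\{i\} \cup X$ with $X \subseteq Q$ have total weight at least $1$.
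Comparing limits, each of these three totals is exactly $1$, and $w$ uses no other sets.
Let $X_i$ be a random subset of $Q$ that equals $X$ with probability $w(\{i\} \cup X)$.
Then
\begin{equation}
\cost(w)=\sum_{i=1}^3\left(\frac1{r_i}-\varepsilon\,\frac{\E|X_i|}{r_i^2}+\varepsilon^2\,\frac{\E|X_i|^2}{r_i^3}\right)+O(\varepsilon^3),
\label{eq:expand}
\end{equation}
and the corresponding expansion holds for $w^*$.

Fix $v \in Q$ and put $\alpha_i=\Pr(v \in X_i)$.
The constraints for $v$ paired with a box of $[3]$ give $\alpha_i+\alpha_j \le 1$ for $i \ne j$.
The contribution of $v$ to the coefficient of $-\varepsilon$ in \eqref{eq:expand} is
\[
\tfrac14\alpha_1+\alpha_2+\alpha_3
=\tfrac18(\alpha_1+\alpha_2)+\tfrac18(\alpha_1+\alpha_3)+\tfrac78(\alpha_2+\alpha_3) \le \tfrac98,
\]
with equality only if $\alpha_1=\alpha_2=\alpha_3=1/2$.
Since $w^*$ attains equality for every $v$, so must $w$.

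Now fix distinct $u,v \in Q$ and put $\beta_i=\Pr(u \in X_i,\ v \in X_i) \le 1/2$.
As each box lies in $X_i$ with probability $1/2$, we also have $\beta_i=\Pr(u \notin X_i,\ v \notin X_i)$.
The constraint for $H=\{u,v\}$ therefore gives $\beta_1+\beta_2+\beta_3 \ge 1$.
Apart from terms that are the same for $w$ and $w^*$, the coefficient of $\varepsilon^2$ in \eqref{eq:expand} is the sum over ordered pairs $(u,v)$ of
\[
\tfrac18\beta_1+\beta_2+\beta_3 \ge 1-\tfrac78\beta_1 \ge \tfrac9{16}.
\]
Again $w^*$ attains equality for every pair, and so must $w$.
Thus, for every pair,
\[
\beta_1=\tfrac12 \qquad \text{and} \qquad \beta_2+\beta_3=\tfrac12.
\]

The first equation forces $X_1$ to be $\emptyset$ or $Q$, each with probability $1/2$.
Since $w$ is flat, all its positive weights equal $1/2$.
For $i=2,3$, the set $X_i$ therefore takes two values.
They are complementary in $Q$, because each box lies in $X_i$ with probability $1/2$.
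So $X_i$ defines a bipartition of $Q$, with $\beta_i=0$ if it separates $u$ from $v$, and $\beta_i=1/2$ otherwise.
By the second equation, every pair is separated by exactly one of the two bipartitions.

Take any three boxes of $Q$.
Each bipartition separates an even number of their three pairs, so the two counts cannot add up to $3$.
This contradiction proves the proposition.
\hfill $\Box$

\subsection{The remaining cases}

\begin{lemma}
\label{le:lift}
If some positive rewards give $W<V$ on the complete hypergraph with $n$ boxes and $k$ traps, then the same is true with $n+1$ boxes and $k+1$ traps.
\end{lemma}
\textit{Proof.}
Add a box $0$ with reward $\rho$, and write $V'$ and $W'$ for the quantities of the new game.
A cover of the old game, together with weight $1$ on $\{0\}$, is a cover of the new game.
Hence $1/V' \le 1/V+1/\rho$.

Conversely, restrict a flat cover of the new game to the sets that do not contain box $0$.
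The constraints for the sets $H \cup \{0\}$ show that the result is a flat cover of the old game.
Hence $1/W' \ge 1/W$.
For large $\rho$, it follows that $W'<V'$.
\hfill $\Box$

\bigskip

\noindent\textit{Proof of Theorem~\ref{th:complete}.}
For $k \in \{1,n-2,n-1\}$, we have $W=V$ by \citet[Section 3]{LL20} and Theorem~\ref{th:n-2}.
Otherwise $2 \le k \le n-3$, so $n-k+2 \ge 5$.
Theorem~\ref{th:shapley} or Proposition~\ref{prop:k=2} gives a game with $n-k+2$ boxes, two traps and $W<V$.
Apply Lemma~\ref{le:lift} to it $k-2$ times.
\hfill $\Box$

\section{Conclusion}
\label{sec:conclusion}

Inverse-proportional play is optimal when the Searcher may open only one box, but on graphs it can already lose a factor of order $k$.
For $s \ge 2$ and $n \ge 3k$, the worst factor has order $k\ln\min\{s,n/k\}$.
On the complete hypergraph with arbitrary positive rewards, the solutions of Lidbetter and Lin extend to $k=n-2$, and their form fails for some rewards whenever $2 \le k \le n-3$.

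Three questions are not settled here.
For graphs, our bounds place the coefficient of $k$ between $1/4$ and $2.7$.
For equal rewards, Corollary~\ref{cor:equal} matches the upper bound asymptotically when $s \to \infty$ and $\ln k=o(\ln s)$, but it says nothing about fixed $s$ and growing $k$.
Finally, Theorem~\ref{th:complete} shows when $V/W$ can exceed $1$ on the complete hypergraph, but it does not determine the largest ratio there.

\end{document}
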